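# Optimal Savings with Truncated Rollouts: How Far Local Optimality Spreads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under irreducibility and continuity conditions, a policy that maximizes lifetime value at one state is optimal at every state. Policy-based algorithms, however, often maximize the value of a rollout of finite length $T$. We ask how much of the principle survives as $T\to\infty$ in an irreducible savings problem with power utility. Suppose that returns, income and initial wealth have a finite moment of order above the Pareto exponent $\kappa$ generated by optimal saving. We show that, whatever the value of $T$, all sufficiently accurate maximizers lose a fixed fraction of lifetime value at some wealth level. With no income and risk aversion below one, the threshold $\kappa$ is sharp for a class of returns that includes the lognormal. In the same setting, for returns with an exact Pareto upper tail, we find the limit of sufficiently accurate maximizers trained from one state. Optimality spreads upward through log wealth at an explicit finite speed. Beyond this front the policy is that of a more impatient agent, whose discount factor solves a Volterra equation.

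## 1. Introduction

Dynamic programs with continuous states are now often solved by searching directly over policies. A policy is represented by a neural network, its value is estimated by simulation, and the estimate is improved by gradient ascent (see, e.g., Sutton et al. (1999) or Maliar et al. (2021)). Since simulated paths must end, a common criterion is

$$m_T(\sigma):=\int v_\sigma^T(w)\,\rho(dw). \tag{1}$$

In this expression $\sigma$ is a stationary policy, $v^T_\sigma(w)$ is its expected discounted reward over $T$ periods from state $w$, and $\rho$ is an initial distribution.

For $T=\infty$ and bounded rewards, Stachurski, Yang, and Yang (2024) showed that the choice of $\rho$ can be immaterial. A continuous policy with an open set irreducible kernel is optimal everywhere once it is optimal at one state. They illustrate this in a savings problem with power utility, by maximizing a Monte Carlo version of (1) with $T$ finite and $\rho$ a point mass.

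The natural improvement of their theorem would cover the criterion used in that computation. Are the maximizers of (1) nearly optimal at every state when $T$ is large? If not, how far does optimality spread, and how dispersed must $\rho$ be to make it spread everywhere?

We answer these questions in the savings problem. Let $\beta$ be the discount factor, $\eta$ the gross return and $s_*$ the optimal saving rate at high wealth. The answers depend on the positive root $\kappa$ of

$$\beta\,\mathbb E(s_*\eta)^\kappa=1. \tag{2}$$

First, the improvement is false. Suppose that returns, income and $\rho$ have a finite moment of some order above $\kappa$. Then every sufficiently accurate maximizer of (1) loses more than a fraction $\varepsilon$ of lifetime value at some wealth level, where $\varepsilon>0$ does not depend on $T$ (Theorem 3.2). This covers point masses as well as many distributions with full support.

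Second, the moment condition is sharp. Take the model with no income, risk aversion below one and, for example, lognormal returns. If $\rho$ has a Pareto upper tail of index below $\kappa$ and a sufficiently heavy tail at zero, then uniform near-optimality is restored for large $T$ (Theorem 4.2).

Third, we solve the single-state problem asymptotically, again with no income and risk aversion below one, when returns have an exact Pareto upper tail (Theorem 5.1). Starting from unit wealth, accurate maximizers are asymptotically optimal around wealth $e^{cT}$, $c\ge0$, if and only if

$$c\le c_*:=\beta\,\mathbb E\big[(s_*\eta)^\kappa\log(s_*\eta)\big].$$

For $c>c_*$ they converge to the optimal policy for a smaller discount factor $B(c)$, which we characterize.

The reason is that the state acts as a clock. High wealth takes time to accumulate, so it signals that the rollout is about to end, and the maximizer responds by consuming. The difficulty is that the clock depends on the policy, so the two must be determined together.

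Several strands of earlier work are related. Pardo et al. (2018) observe that an agent who cannot see a time limit perceives a termination risk that depends on her policy. Our first-order condition is a continuous-state version of the consistency condition of Piccione and Rubinstein (1997) for absent-minded decision makers. Nidadala and Guthi (2026) construct, for each horizon, a finite problem in which truncation misleads. Here one irreducible model defeats all horizons. In contrast, rolling horizon policies, which come from the time-dependent finite-horizon solution, obey uniform error bounds when rewards are bounded (Hernández-Lerma and Lasserre, 1990).

Kakade and Langford (2002), Agarwal et al. (2021) and Bhandari and Russo (2024) obtain guarantees for policy search when $\rho$ dominates an optimal occupancy measure. Our threshold concerns the maximizers themselves, so it is independent of the search method. Equation (2) is the formula of Beare and Toda (2022) for the Pareto exponent of a geometrically stopped growth process. For a fixed random walk, $c_*$ is the classical speed of a rare upward passage (Asmussen, 1982). To our knowledge, neither the threshold nor the limiting policy has been obtained before for the maximizers of (1).

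Section 2 describes the model. Section 3 proves the lower bound and Section 4 its sharpness. Section 5 derives the limiting policy. Section 6 gives examples and Section 7 lists open cases.

## 2. The Savings Problem

In this section, we set up the model and prove a perturbation lemma that is used in all three theorems.

### 2.1. Preliminaries

A *policy* is a Borel map $\sigma:(0,\infty)\to(0,1)$ giving the fraction of wealth saved. The set of policies is $\Sigma$. Wealth obeys

$$w_{t+1}=\eta_{t+1}\,\sigma(w_t)\,w_t+y_{t+1},$$

where $(\eta_t)$ and $(y_t)$ are independent IID sequences. Utility is $u(c)=c^\theta/\theta$ with $\theta<1$ and $\theta\ne0$, so risk aversion is $1-\theta$. We assume throughout that

- (a) $\log\eta$ has a bounded, continuous, strictly positive density $g$,
- (b) $y$ is either identically zero or has full support on $\mathbb R_+$, with $\mathbb Ey^\theta<\infty$ if $\theta>0$, and
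- (c) $\beta\in(0,1)$ and $\beta\mu<1$, where $\mu:=\mathbb E\eta^\theta$.

Under every policy the transition kernel $P_\sigma$ has a strictly positive density, and hence is open set irreducible.

Put $u_\sigma(w)=u((1-\sigma(w))w)$ and $v^T_\sigma=\sum_{t<T}(\beta P_\sigma)^tu_\sigma$. Let $v_\sigma=v_\sigma^\infty$ and $v^*=\sup_\sigma v_\sigma$. The *loss* of $\sigma$ is

$$\ell_\sigma(w):=\frac{v^*(w)-v_\sigma(w)}{|v^*(w)|},$$

an increasing transformation of the usual consumption-equivalent loss. We write $\Sigma(\varepsilon)$ for the set of policies with $\ell_\sigma\le\varepsilon$ everywhere.

Let $r(s)=u(1-s)$. For $b\in(0,\beta]$, set

$$s(b)=(b\mu)^{1/(1-\theta)},\qquad a(b)=\frac{r(s(b))}{1-s(b)}.$$

Strict concavity and the first-order condition give

$$r(s)+b\mu s^\theta a(b)\le a(b),\quad\text{with equality exactly at } s=s(b). \tag{3}$$

We write $s_*=s(\beta)$, $a_*=a(\beta)$ and $\Phi(s,a)=r(s)+\beta\mu s^\theta a$. When $y=0$, the constant policy $s_*$ is optimal and $v^*(w)=a_*w^\theta$ (Levhari and Srinivasan, 1969). This also follows by scaling from Lemma 3.1(a) below.

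In general, the constant policy $s_*$ shows that $v^*(w)\ge a_*w^\theta$. We also have

$$v^*(w)\le C(1+w^\theta)\ \text{ if }\theta>0,\qquad v^*(w)\le w^\theta/\theta\ \text{ if }\theta<0. \tag{4}$$

The first bound follows from $\mathbb Ew_{t+1}^\theta\le\mu\,\mathbb Ew_t^\theta+\mathbb Ey^\theta$. The second keeps only the first reward. Here and below, constants $C$ can change from line to line.

Let $\psi(w)=1+w^\theta$ if $\theta>0$ and $\psi(w)=w^\theta$ if $\theta<0$. Call $\sigma$ *$C$-regular* if $|u_\sigma|\le C\psi$ and $P_\sigma\psi\le C\psi$. Constant policies are regular. By monotonicity, a policy lying pointwise between two $C$-regular policies is $C$-regular. If $\theta>0$, one constant serves for all policies. If $\theta<0$, one constant serves for all of $\Sigma(1)$, because there

$$\psi/|\theta|\le|v_\sigma|=|u_\sigma|+\beta P_\sigma|v_\sigma|\le2|a_*|\psi .$$

### 2.2. The Truncated Criterion

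Fix $T\ge2$ and a distribution $\rho$ with $\int w^\theta d\rho<\infty$. A policy $\sigma$ is a *$\delta$-maximizer* if $m_T(\sigma)\ge\sup_\Sigma m_T-\delta$. For $C$-regular $\sigma$ and $\sigma'$, switching from one to the other at successive dates gives

$$|m_T(\sigma')-m_T(\sigma)|\le C_T\sum_{t<T}\mathbb E_\sigma\big[\psi(w_t)\,\mathbf 1\{\sigma'(w_t)\ne\sigma(w_t)\}\big]. \tag{5}$$

Given $\sigma$, let $p_t$ be the density of $w_t$ with respect to $dw/w$. For $t=0$ we use the absolutely continuous part of $\rho$. Set

$$n(w)=\sum_{t<T}\beta^tp_t(w),\qquad \pi_k(w)=\frac{\beta^{T-1-k}p_{T-1-k}(w)}{n(w)}\quad(0\le k<T).$$

We interpret $\pi_k(w)$ as the probability, given $w$, that $k$ periods remain after the current one. Let

$$Q^k_\sigma(w,s)=u((1-s)w)+\beta\,\mathbb Ev_\sigma^k(\eta sw+y),$$

$$\Delta^k_\sigma(w,s)=\frac{Q^k_\sigma(w,s)-Q^k_\sigma(w,\sigma(w))}{w^\theta}.$$

The *gain* from saving $s$ at $w$ is $G(w,s):=\sum_k\pi_k(w)\Delta_\sigma^k(w,s)$.

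**Lemma 2.1.** *Let $\sigma$ and the constant policy $s$ be $C$-regular. For a Borel set $U$, put*

$$D=\int_UG(w,s)\,n(w)\,w^\theta\,\frac{dw}{w}.$$

*There is a constant $M$, depending only on $C$, $T$ and $\rho$, with the following property. For each $\lambda\in[0,1]$ there are sets $U_j\subset U$, with $\mathbf 1_{U_j}\to\lambda\mathbf 1_U$ in the weak-star topology of $L^\infty$, such that the policies $\sigma_j$ equal to $s$ on $U_j$ and to $\sigma$ elsewhere satisfy*

$$\lim_jm_T(\sigma_j)\ge m_T(\sigma)+\lambda D-2T^2M\lambda^2. \tag{6}$$

*Consequently,*

$$\sup_\Sigma m_T-m_T(\sigma)\ge\frac{(D^+)^2}{8T^2M}. \tag{7}$$

*If $\sigma$ is continuous, (7) holds with the supremum taken over continuous policies. If $\theta>0$ and $y=0$, we can take $M=a_*\int w^\theta d\rho$.*

*Proof.* We use the chattering argument of relaxed control. Remove from $U$ a Lebesgue null set that carries the singular part of $\rho$. Let $\sigma'$ equal $s$ on $U$ and $\sigma$ elsewhere. For $I\subset\{0,\dots,T-1\}$, let $m(I)$ be the value of the plan that uses $\sigma'$ at dates in $I$ and $\sigma$ at other dates. Regularity gives a bound $|m(I)|\le M$. When $\theta>0$ and $y=0$, backward induction with (3) gives the stated value of $M$.

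Let $\chi_j(w)$ indicate that the fractional part of $jw$ is below $\lambda$, and let $U_j=U\cap\{\chi_j=1\}$. Then $m_T(\sigma_j)$ is the sum over $I$ of the expectation, under plan $I$, of the total payoff times

$$\prod_{t\in I}\chi_j(w_t)\prod_{t\notin I}(1-\chi_j(w_t)).$$

As a function of the path, this product converges weak-star to $\lambda^{|I|}(1-\lambda)^{T-|I|}$. Under the absolutely continuous part of $\rho$, the path has a joint density. Under the singular part, the choice at date zero is irrelevant, so the date-zero factors sum to one, and the rest of the path has a joint density. Hence

$$m_T(\sigma_j)\to J(\lambda):=\sum_I\lambda^{|I|}(1-\lambda)^{T-|I|}m(I).$$

We have $J(0)=m_T(\sigma)$ and $J'(0)=\sum_t[m(\{t\})-m(\emptyset)]=D$. Moreover, $J''$ is a sum of $T(T-1)$ averages of second differences of $m$, so $|J''|\le4T^2M$. This proves (6). Since $|D|\le2TM$, we can set $\lambda=D^+/(4T^2M)$, which gives (7).

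Finally, let $\sigma$ be continuous. By Lusin's theorem, $\mathbf 1_{U_j}$ agrees with a continuous $[0,1]$-valued function $\chi$ outside a set that is arbitrarily small for any given finite measure. By (5), the continuous policy $(1-\chi)\sigma+\chi s$ can therefore be given a value arbitrarily close to $m_T(\sigma_j)$. ∎

## 3. Failure of Global Optimality

In this section, we show that a policy that is nearly optimal at every state cannot maximize the truncated criterion when tails are light.

### 3.1. Preliminary Results

Income is negligible at high wealth. For optimal policies, results of this kind are known (see, e.g., Ma and Toda (2021)). We need a version for nearly optimal policies.

**Lemma 3.1.** *The following statements hold.*

*(a) $v^*(w)/w^\theta\to a_*$ as $w\to\infty$.*

*(b) Let $\varepsilon_j\to0$, $\sigma_j\in\Sigma(\varepsilon_j)$ and $z_j\to\infty$. Then $\sigma_j(z_j)\to s_*$. Also, for each $s\in(0,1)$ and uniformly in $k$,*

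$$\Delta^k_{\sigma_j}(z_j,s)\to(1-s_*^k)\,[\Phi(s,a_*)-a_*]+s_*^k\,[r(s)-r(s_*)]. \tag{8}$$

*Proof.* Let $L=\limsup_{w\to\infty}v^*(w)/w^\theta$. Then $L\ge a_*$ and, by (4), $L$ is finite and has the sign of $\theta$.

Take any policies $\sigma_j$ and points $z_j\to\infty$ with $\sigma_j(z_j)\to s\in[0,1]$. Next-period wealth divided by $z_j$ converges to $\eta s$. Applying (4) and Fatou's lemma to $v_{\sigma_j}=u_{\sigma_j}+\beta P_{\sigma_j}v_{\sigma_j}$ gives

$$\limsup_jv_{\sigma_j}(z_j)/z_j^\theta\le\Phi(s,L). \tag{9}$$

If $\theta<0$, the right side is read as $-\infty$ for $s\in\{0,1\}$.

Choosing a sequence that attains $L$, we find an $s$ with $L\le\Phi(s,L)$. Write $L=\lambda a_*$ with $\lambda>0$, and note that

$$\Phi(s,\lambda a_*)=\lambda\Phi(s,a_*)+(1-\lambda)r(s). \tag{10}$$

For either sign of $\theta$, the inequality $L\ge a_*$ gives $(1-\lambda)r(s)\le0$. By (3), we must have $s=s_*$, and then $\lambda=1$. This proves (a).

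In (b), we have $v_{\sigma_j}(z_j)/z_j^\theta\to a_*$. Thus (9) and (3) give $\sigma_j(z_j)\to s_*$. Both limits hold along every sequence $z_j\to\infty$.

Put $a_k=(1-s_*^k)a_*$, so that $a_{k+1}=\Phi(s_*,a_k)$ and $a_\infty=a_*$. Since $|v^k_{\sigma_j}|\le|v_{\sigma_j}|\le C\psi$ for large $j$, dominated convergence and induction on $k$ show that

$$Q^k_{\sigma_j}(z_j,s_j)/z_j^\theta\to\Phi(s,a_k)\quad\text{whenever } s_j\to s\in(0,1).$$

The same limit holds for $k=\infty$. Both sides are monotone in $k$, and $a_k\to a_\infty$, so the convergence is uniform in $k$. Now (8) follows from (10). ∎

### 3.2. A Lower Bound for Every Horizon

**Theorem 3.2.** *Suppose that (2) has a root $\kappa>0$ and that $\mathbb E\eta^\zeta+\mathbb Ey^\zeta<\infty$ for some $\zeta>\kappa$. Then there is an $\varepsilon>0$ with the following property. For every $T\ge2$ and every $\rho$ with $\int(w^\theta+w^\zeta)\,d\rho<\infty$, there is a $\delta>0$ such that every $\delta$-maximizer $\sigma$ of $m_T$ satisfies*

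$$\sup_w\ell_\sigma(w)>\varepsilon .$$

*The same holds when the maximization is restricted to continuous policies.*

The constant $\varepsilon$ depends on neither $T$ nor $\rho$. Since the conclusion applies to every accurate maximizer, it cannot be avoided by selecting among them.

*Proof of Theorem 3.2.* Convexity in the exponent gives $\beta\mathbb E(s_*\eta)^\zeta>1$. Choose $\underline s<s_*$ with $\gamma:=\beta\mathbb E(\underline s\eta)^\zeta>1$.

As $s\uparrow s_*$, the first bracket in (8) is $O((s_*-s)^2)$, while the second is positive and of order $s_*-s$. So we can fix $s<s_*$ and $d>0$ such that the first bracket exceeds $-d$ and the second exceeds $\gamma d/(\gamma-1)$. By Lemma 3.1, there are $\varepsilon\in(0,1]$ and $W\ge1$ such that, for all $\sigma\in\Sigma(\varepsilon)$, $w\ge W$ and $k\ge0$,

$$\sigma(w)\ge\underline s,\qquad\Delta_\sigma^0(w,s)\ge\frac{\gamma d}{\gamma-1},\qquad\Delta_\sigma^k(w,s)\ge-d. \tag{11}$$

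If $y=0$, then $v_\sigma(w)\le\Phi(\sigma(w),a_*)w^\theta$. In that case we reduce $\varepsilon$ so that $\sigma\ge\underline s$ everywhere.

Fix $T$, $\rho$ and $\sigma\in\Sigma(\varepsilon)$, and let $\varphi(w)=(w^\zeta-W^\zeta)^+$. For $w\ge W$,

$$\beta P_\sigma\varphi(w)\ge\gamma w^\zeta-\beta W^\zeta\ge\gamma\varphi(w).$$

For $w<W$, the inequality $\beta P_\sigma\varphi\ge\gamma\varphi$ is trivial. Hence $N_t:=\beta^t\int\varphi\,p_t\,dw/w$ satisfies $N_{t+1}\ge\gamma N_t$. These numbers are finite. Indeed, $w_t$ is at most the wealth $\hat w_t$ of an agent who never consumes, and $\mathbb E\hat w_t^\zeta<\infty$. By (11),

$$\int\varphi\,G(\cdot,s)\,n\,\frac{dw}w\ \ge\ \frac{\gamma d}{\gamma-1}N_{T-1}-d\sum_{t<T-1}N_t\ \ge\ dN_{T-1}\ \ge\ dN_1 .$$

Moreover, $N_1\ge N$ for a constant $N>0$ independent of $\sigma$. We can take $N=\beta\mathbb E\varphi(y)$ if $y$ has full support, and $N=\beta\mathbb E\varphi(\eta\underline sw_0)$ if $y=0$.

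By regularity, $|G(\cdot,s)|\le C_T$ on $[W,\infty)$. The part of the integral above a level $W'$ is therefore at most $C_T\sum_{t<T}\mathbb E[\hat w_t^\zeta\mathbf 1\{\hat w_t>W'\}]$. Choose $W'>W$, independently of $\sigma$, so that this is at most $dN/2$.

Apply Lemma 2.1 with $U=\{w\in(W,W']:G(w,s)>0\}$. Then

$$D\ge\frac{dN}{2}\inf_{W<w\le W'}\frac{w^\theta}{\varphi(w)}>0 .$$

By (7), every $\sigma\in\Sigma(\varepsilon)$ falls short of $\sup m_T$ by at least a fixed positive amount. Any smaller $\delta$ proves the claim. The continuous case follows from the corresponding statement in Lemma 2.1. ∎

## 4. Heavy-Tailed Initial Distributions

In this section and the next, **we assume that $y=0$ and $0<\theta<1$**. The argument of every function is now log wealth $x=\log w$, and $X_t=\log w_t$. For $t\ge1$ we use the version

$$p_t(x)=\mathbb E\,g\big(x-X_{t-1}-\log\sigma(X_{t-1})\big).$$

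### 4.1. Effective Discounting

For bounded $f$, define

$$(K_sf)(x)=\int e^{\theta z}g(z-\log s)f(x+z)\,dz,\qquad (K_\sigma f)(x)=(K_{\sigma(x)}f)(x).$$

These operators are positive, and $K_s1=\mu s^\theta\le\mu$. For $b\in(0,\beta]$, let

$$f^b_\sigma=\sum_{i\ge0}(bK_\sigma)^ir(\sigma),\qquad h^b_\sigma=a(b)-f^b_\sigma .$$

Thus $e^{\theta x}f_\sigma^b(x)$ is the value of $\sigma$ at discount factor $b$, and $\ell_\sigma=h^\beta_\sigma/a_*$. We have

$$h^b_\sigma=\big[a(b)-r(\sigma)-b\mu\sigma^\theta a(b)\big]+bK_\sigma h^b_\sigma . \tag{12}$$

By (3), both terms on the right are nonnegative, and a small value of $h_\sigma^b(x)$ forces $\sigma(x)$ to be near $s(b)$. Since $g>0$, (12) also confirms the infinite-horizon principle in this model: a policy that is optimal at one state equals $s_*$ almost everywhere.

Let $\Pi_i(x)=\sum_{k\ge i}\pi_k(x)$. The next lemma says that a policy with small gains and a nearly geometric remaining horizon is nearly optimal for the corresponding discount factor. Let $\Gamma_b$ be the finite measure, of mass $1/(1-s(b))$, defined by

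$$\sum_{i\ge0}(bK_{s(b)})^if(x)=\int f(x+z)\,\Gamma_b(dz).$$

**Lemma 4.1.** *For every policy and every $b\in(0,\beta]$, we have $h^b_\sigma(x)\le\int\mathcal E_b(x+z)\,\Gamma_b(dz)$, where*

$$\mathcal E_b(x):=G(x,s(b))^++\frac1\theta\sum_{i\ge1}\mu^i\,\big|\beta^i\Pi_i(x)-b^i\big| .$$

*The function $\mathcal E_b$ is bounded by a constant $\bar{\mathcal E}$ that depends only on $\beta$, $\mu$ and $\theta$.*

*Proof.* Expanding the definition of the gain gives

$$G(x,s)=r(s)-r(\sigma(x))+\sum_{i\ge1}\beta^i\Pi_i(x)\,\big[(K_s-K_\sigma)K_\sigma^{i-1}r(\sigma)\big](x).$$

The $i$-th bracket is at most $\mu^i/\theta$ in absolute value. This gives the bound $\bar{\mathcal E}$. Replacing $\beta^i\Pi_i$ by $b^i$ turns the right side into $r(s)+bK_sf_\sigma^b-f_\sigma^b$. At $s=s(b)$, this equals $h^b_\sigma-bK_{s(b)}h_\sigma^b$. Hence $h_\sigma^b\le\mathcal E_b+bK_{s(b)}h_\sigma^b$, and iteration proves the claim. ∎

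### 4.2. Sharpness of the Exponent

Define $\operatorname{dist}(\sigma,\sigma')=\int_{\{\sigma\ne\sigma'\}}w^\theta d\rho$.

**Theorem 4.2.** *Let $y=0$ and $0<\theta<1$. Suppose that (2) has roots $-\kappa'<0<\kappa$ and that $g(z)\le C\min\{e^{-\kappa z},e^{\kappa'z}\}$. Let $X_0$ have a density lying between two positive multiples of*

$$\min\{e^{-\zeta x},e^{\zeta'x}\},\qquad\text{where }\theta<\zeta<\kappa\text{ and }0<\zeta'<\kappa'.$$

*Then, for each $\varepsilon>0$, there are $T_0$ and $\delta_0>0$ such that the following holds for $T\ge T_0$ and $0\le\delta\le\delta_0$. For every $\delta^2$-maximizer $\sigma_0$, there is a $\sigma\in\Sigma(\varepsilon)$ with*

$$m_T(\sigma)\ge m_T(\sigma_0)\quad\text{and}\quad\operatorname{dist}(\sigma,\sigma_0)\le\delta .$$

*In particular, $\sup_{\Sigma(\varepsilon)}m_T=\sup_\Sigma m_T$ for all $T\ge T_0$.*

*Proof.* We first find a policy with small gains, and then propagate its near-optimality one unit interval at a time.

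Policies modulo null sets form a complete metric space under $\operatorname{dist}$. On this space $m_T$ is bounded, and it is continuous by (5). The variational principle of Ekeland (1974) therefore gives a $\sigma$ with $m_T(\sigma)\ge m_T(\sigma_0)$, $\operatorname{dist}(\sigma,\sigma_0)\le\delta$ and

$$m_T(\sigma')\le m_T(\sigma)+\delta\operatorname{dist}(\sigma',\sigma)\quad\text{for all }\sigma'.$$

If $\delta=0$, take $\sigma=\sigma_0$. Inserting the policies from (6) and letting $\lambda\downarrow0$ gives $D\le\delta\int_Ue^{\theta x}p_0\,dx$ for every $U$. Since $n\ge p_0$, it follows that

$$G(\cdot,s_*)\le\delta\quad\text{almost everywhere.} \tag{13}$$

Choose $\xi\in(\zeta,\kappa)$ and $\xi'\in(\zeta',\kappa')$. By convexity, there are a compact neighborhood $\mathsf S\subset(0,1)$ of $s_*$ and a number $\vartheta\in(\max\{\beta,\beta\mu\},1)$ such that

$$\beta\mathbb E(s\eta)^\xi\le\vartheta\quad\text{and}\quad\beta\mathbb E(s\eta)^{-\xi'}\le\vartheta\qquad(s\in\mathsf S).$$

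By (12), we can reduce $\varepsilon$ so that $\ell_\sigma(x)\le\varepsilon$ implies $\sigma(x)\in\mathsf S$. Consider a point $x$ such that either

- (i) $x\ge0$ and $\sigma\in\mathsf S$ almost everywhere on $[0,x]$, or
- (ii) $x\le0$ and $\sigma\in\mathsf S$ almost everywhere on $[x,\infty)$.

We claim that, for each $L$, there is a $C_L$ independent of $x$, $\sigma$, $t$ and $T$ such that

$$\beta^tp_t(x')\le C_L\vartheta^tp_0(x')\qquad(|x'-x|\le L+1). \tag{14}$$

In case (i), take $\varphi(z)=\min\{1,e^{\xi(z-x)}\}$. Then $\beta P_\sigma\varphi\le\vartheta\varphi$ almost everywhere on $[0,\infty)$, and $\beta P_\sigma\varphi\le Ce^{-\xi x}$ on $(-\infty,0)$. So $N_t:=\beta^t\mathbb E\varphi(X_t)$ satisfies

$$N_{t+1}\le\vartheta N_t+C\beta^te^{-\xi x},\qquad N_0\le Ce^{-\zeta x}.$$

In case (ii), take $\varphi(z)=\min\{1,e^{-\xi'(z-x)}\}$. Then $\beta P_\sigma\varphi\le\vartheta\varphi$ almost everywhere, and $N_0\le Ce^{\zeta'x}$.

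In both cases $N_t\le C\vartheta^tp_0(x)$. The tail bound on $g$ also gives $g(x'-z-\log\sigma(z))\le C_L\varphi(z)$ for almost every $z$. Here we use $\sigma\le1$ in case (i), and $\sigma\ge\min\mathsf S$ on $[x,\infty)$ in case (ii). Hence $\beta^{t+1}p_{t+1}(x')\le C_LN_t$. Since $p_0(x)\le C_Lp_0(x')$, this proves (14).

From (14) we get $1-\Pi_i(x')\le C_L\vartheta^{T-i}$. Since $\beta\mu<\vartheta$, combining this with (13) and Lemma 4.1 gives, almost everywhere on $[x-1,x+1]$,

$$a_*\ell_\sigma\le\frac{\delta+C_L\vartheta^T}{1-s_*}+\bar{\mathcal E}\,\Gamma_\beta\{|z|>L\}.$$

Choose first $L$, and then $\delta_0$ and $T_0$, so that the right side is at most $\varepsilon a_*$. Apply case (i) successively at $x=0,1,2,\dots$, and then case (ii) at $x=0,-1,-2,\dots$. We conclude that $\ell_\sigma\le\varepsilon$ almost everywhere.

Finally, reset $\sigma$ to $s_*$ on the exceptional null set. Values elsewhere do not change. On that set, (12) gives $\ell_\sigma=\beta K_{s_*}\ell_\sigma\le\varepsilon$. Thus $\sigma\in\Sigma(\varepsilon)$. ∎

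## 5. The Speed of Propagation

We now return to training from a single state, which we normalize to $X_0=0$. In addition to $y=0$ and $0<\theta<1$, we assume that returns have an exact Pareto upper tail:

$$g(z)=g(0)e^{-\alpha z}\qquad(z\ge0). \tag{15}$$

The lower tail is restricted only by the assumptions of Section 2.1.

### 5.1. The Limiting Policy

For $b,s\in(0,1)$, the convex function $\zeta\mapsto b\,\mathbb E(s\eta)^\zeta$ equals $b$ at zero and diverges at $\alpha$. It therefore equals one at a unique $\kappa(b,s)\in(0,\alpha)$. Its slope there is

$$V(b,s):=b\,\mathbb E\big[(s\eta)^{\kappa(b,s)}\log(s\eta)\big]>0.$$

In particular, $c_*=V(\beta,s_*)$. The loss of the constant policy $s$ is

$$\mathcal L(s):=1-\frac{r(s)}{a_*(1-\beta\mu s^\theta)},$$

which is positive unless $s=s_*$.

**Theorem 5.1.** *Let $y=0$, $0<\theta<1$ and $X_0=0$, and let (15) hold.*

*(a) There is a unique continuous $B:[0,\infty)\to(0,\beta]$ with $B=\beta$ on $[0,c_*]$ and*

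$$\int_0^c\frac{dz}{V\big(B(c),\,s(B(z))\big)}=1\qquad(c\ge c_*). \tag{16}$$

*On $[c_*,\infty)$ it decreases strictly to zero.*

*(b) Let $\sigma_T$ be any $\delta_T$-maximizer of $m_T$, where $\delta_T^{1/T}\to0$. If $x_T\ge0$ and $x_T/T\to c<\infty$, then, in $L^1_{\rm loc}(\mathbb R)$,*

$$\sigma_T(x_T+\cdot)\to s(B(c))\qquad\text{and}\qquad\ell_{\sigma_T}(x_T+\cdot)\to\mathcal L\big(s(B(c))\big).$$

The limiting loss is thus zero for $c\le c_*$ and positive for $c>c_*$. It tends to $1-(1-s_*)^{1-\theta}$ as $c\to\infty$. No regularity is imposed on $\sigma_T$. The convergence is in local averages because $m_T$ ignores the policy on null sets that avoid the initial state.

Equation (16) is a travel-time condition. Under saving rate $s$, the paths that dominate the $b$-discounted occupancy of a distant level rise at speed $V(b,s)$. The equation selects $b$ so that the trip to $cT$ takes $T$ periods, given the saving rates met on the way.

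### 5.2. The Remaining Horizon

We prepare for the proof with two lemmas that hold for arbitrary policies. Let $\tau_x=\min\{t\ge1:X_t>x\}$. For complex $|b|<1$, put $F_z(b)=\mathbb E[b^{\tau_z}\mid X_0=z]$, with $b^\infty=0$. The first lemma rests on the memoryless overshoot of exponential tails, a classical device for random walks (Feller, 1971, Chapter XII).

**Lemma 5.2.** *For every policy and every $x\ge0$,*

$$\sum_{t\ge1}p_t(x)b^t=A_x(b)\exp\Big(\alpha\int_0^x(F_z(b)-1)\,dz\Big). \tag{17}$$

*Here $A_x$ is a power series with coefficients in $[0,\max\{\alpha,\|g\|_\infty\}]$, and its coefficient of $b$ is $g(0)\sigma(0)^\alpha$. For the constant policy $s$ and $b\in(0,1)$,*

$$\alpha bF_z'(b)=1/V(b,s). \tag{18}$$

*Proof.* Start the process at or below $x$. Since $\log\sigma<0$, crossing $x$ requires a positive value of $\log\eta$. By (15), given $\tau_x=t$ and the earlier path, the overshoot $X_t-x$ is exponential with rate $\alpha$.

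For $z\le x$, let $\Psi(z)=\mathbb E[b^{\tau_x}\mid X_0=z]$. The strong Markov property at $\tau_z$ gives $\Psi(z)=F_z(b)H(z)$, where

$$H(z)=e^{-\alpha(x-z)}+\int_z^x\alpha e^{-\alpha(z'-z)}\Psi(z')\,dz'.$$

The function $H$ is absolutely continuous, with $H(x)=1$ and $H'=\alpha(1-F_z(b))H$ almost everywhere. Hence $\Psi(0)$ equals $F_0(b)$ times the exponential in (17).

Now decompose $p_t(x)$ according to $\tau_x$. On $\{\tau_x\ge t\}$, the conditional density of $X_t$ at $x$ is $\alpha$ times the conditional probability that $X_t>x$. This event therefore contributes $\alpha\mathbb P\{\tau_x=t\}$. For $j<t$, the event $\{\tau_x=j\}$ contributes $\mathbb P\{\tau_x=j\}\,q_{t-j}$. Here $q_i\le\|g\|_\infty$ is the density at $x$ after $i$ steps, starting from $x$ plus an exponential overshoot. So (17) holds with

$$A_x(b)=F_0(b)\Big(\alpha+\sum_{i\ge1}q_ib^i\Big).$$

The claims about its coefficients follow, since those of $F_0$ sum to at most one and $\alpha\mathbb P\{\tau_0=1\}=g(0)\sigma(0)^\alpha$.

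For the constant policy $s$, the process $b^te^{\kappa(b,s)X_t}$ is a martingale, and it is at most $b^t$ before $\tau_0$. Optional stopping gives $1=F_0(b)\,\alpha/(\alpha-\kappa(b,s))$. Implicit differentiation gives $b\,\partial_b\kappa(b,s)=-1/V(b,s)$. Since $F_z=F_0$ for a constant policy, (18) follows. ∎

Set

$$\nu_x(j)=\alpha\int_0^x\mathbb P\{\tau_z=j\mid X_0=z\}\,dz,\qquad\Lambda_x(b)=\sum_{j\ge1}j\nu_x(j)b^j=\alpha\int_0^xbF_z'(b)\,dz .$$

Note that $\nu_x(j)\le\alpha x$ and $\nu_x(1)=g(0)\int_0^x\sigma^\alpha$. Given a policy $\sigma_T$ for horizon $T$, define

$$b_T(x)=\max\{b\in(0,\beta]:\Lambda_x(b)\le T\}.$$

Since $\Lambda_x(b)\le\alpha xb/(1-\beta)^2$, the number $b_T(x)$ is bounded away from zero when $x/T$ is bounded. From now on, limits in $T$ may be taken along any subsequence.

**Lemma 5.3.** *Let $\sigma_T$ be policies with $\liminf\sigma_T(0)>0$, and let $x_T\ge0$.*

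*(a) If $x_T/T\to0$, then $\Pi_i(x_T)\to1$ for each $i$.*

*(b) If $x_T=O(T)$, $\liminf T^{-1}\int_0^{x_T}\sigma_T^\alpha>0$ and $b_T(x_T)\to b$, then $\Pi_i(x_T)\to(b/\beta)^i$ for each $i$.*

*Proof.* Write $x=x_T$ and $b_T=b_T(x_T)$. Let $S$ be a random date with $\mathbb P\{S=t\}$ proportional to $b_T^tp_t(x)$ for $t\ge1$. By (17), $S$ is distributed as an independent sum $Y+Z$. The variable $Y$ comes from the factor $A_x$. It has bounded mean, by the coefficient bounds in Lemma 5.2. The variable $Z$ is compound Poisson, with jumps of size $j$ at intensity $\nu_x(j)b_T^j$. Its mean is $\Lambda:=\Lambda_x(b_T)$. Also,

$$\pi_k(x)\ \text{ is proportional to }\ (b_T/\beta)^k\,\mathbb P\{S=T-1-k\}. \tag{19}$$

In case (a), $b_T=\beta$ eventually and $\mathbb ES=o(T)$. By Markov's inequality,

$$\Pi_i(x)=\frac{\mathbb P\{S\le T-1-i\}}{\mathbb P\{S\le T-1\}}\to1 .$$

In case (b), $\nu_x(1)b_T\ge c'T$ for some $c'>0$ and all large $T$, while $\sum_jj^3\nu_x(j)b_T^j=O(T)$. So the variance $\omega^2$ of $Z$ is of exact order $T$. A Taylor expansion shows that the characteristic function of $(S-\Lambda)/\omega$ converges to that of the standard normal. At frequency $\lambda\in[-\pi,\pi]$, the characteristic function of $S$ has modulus at most $\exp(-c'T(1-\cos\lambda))$. Fourier inversion and dominated convergence now give

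$$\sup_t\Big|\sqrt{2\pi}\,\omega\,\mathbb P\{S=t\}-e^{-(t-\Lambda)^2/(2\omega^2)}\Big|\to0 . \tag{20}$$

Along indices with $b_T=\beta$, we have $\Lambda\le T$, so $\mathbb P\{S\le T-1\}\ge1/2-o(1)$. By (19) and (20), each $\pi_k(x)$ tends to zero, as required.

Along indices with $b_T<\beta$, we have $\Lambda=T$. By (20), the numbers $\sqrt{2\pi}\,\omega\,\mathbb P\{S=T-1-k\}$ are uniformly bounded and tend to one for each $k$. If $b<\beta$, dominated convergence in (19) gives $\pi_k(x)\to(1-b/\beta)(b/\beta)^k$. If $b=\beta$, the rescaled normalizing sum diverges, and $\pi_k(x)\to0$. ∎

### 5.3. Proof of Theorem 5.1

*Step 1: bounded states.* Rewards are positive, and $m_T(s_*)=(1-s_*^T)a_*$. Hence $h^\beta_{\sigma_T}(0)\le a_*s_*^T+\delta_T\to0$. By (12), we get $\sigma_T(0)\to s_*$ and $(K_{\sigma_T}h^\beta_{\sigma_T})(0)\to0$. Since $g$ is positive and continuous, $h^\beta_{\sigma_T}\to0$ in $L^1_{\rm loc}$. So $\sigma_T\to s_*$ in $L^1_{\rm loc}$.

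*Step 2: small gains.* For $x\ge0$, we have $n(x)\ge\beta p_1(x)=\beta g(0)\sigma_T(0)^\alpha e^{-\alpha x}$. For fixed $s$ and $R$, inequality (7) with $M=a_*$ gives

$$\int_0^{RT}G(x,s)^+dx\le Ce^{\alpha RT}\,T\sqrt{\delta_T}\to0 .$$

Suppose that $x_T\to\infty$, that $x_T=O(T)$, and that $\Pi_i(x_T+z)\to(b/\beta)^i$ for all $i$ and $z$. Then $\mathcal E_b(x_T+\cdot)\to0$ boundedly in $L^1_{\rm loc}$. Lemma 4.1 and (12) yield

$$\sigma_T(x_T+\cdot)\to s(b)\quad\text{in }L^1_{\rm loc}. \tag{21}$$

*Step 3: an initial stretch.* By Step 1, Lemma 5.3(a) and (21), we have $\sigma_T(x_T+\cdot)\to s_*$ whenever $0\le x_T=o(T)$. It follows that, for some $\underline c>0$ and all large $T$,

$$\int_x^{x+1}\sigma_T^\alpha\ge s_*^\alpha/2\qquad(0\le x\le\underline cT).$$

Otherwise we could select violations along a subsequence with $x_T/T\to0$. The integral condition in Lemma 5.3(b) therefore holds whenever $x_T/T\to c>0$.

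*Step 4: compactness.* The function $b_T$ is nonincreasing. Suppose that $x<x'$ and $b':=b_T(x')<b:=b_T(x)$. Then $\Lambda_{x'}(b')=T$. Since $\Lambda_{x'}(b)/b$ is nondecreasing in $b$,

$$Tb/b'\le\Lambda_{x'}(b)\le T+C(x'-x).$$

So the functions $c\mapsto b_T(cT)$ are uniformly Lipschitz. From any subsequence, extract a further one along which they converge locally uniformly to some $B$. The limit is continuous, positive and nonincreasing, with $B(0)=\beta$. By Step 3, Lemma 5.3(b) and (21), along this subsequence,

$$\sigma_T(x_T+\cdot)\to s(B(c))\quad\text{in }L^1_{\rm loc}\quad\text{whenever }x_T\ge0\text{ and }x_T/T\to c. \tag{22}$$

*Step 5: identification.* In (22), write $s=s(B(c))$ and pass temporarily to an almost everywhere convergent subsequence. For almost every $z$, consider the process started at $x_T+z$ and shifted by $-x_T$. The joint density of any fixed number of its steps converges almost everywhere to the corresponding density under the constant policy $s$. By Scheffé's lemma, the laws converge in total variation. So (18) gives

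$$\alpha bF'_{x_T+z}(b)\to1/V(b,s)\qquad(0<b\le\beta).$$

The kernel of $K_s$ is $L^1$-continuous in $s$. Induction on $i$ therefore gives $(K_{\sigma_T}^ir(\sigma_T))(x_T+z)\to(\mu s^\theta)^ir(s)$ for almost every $z$, and hence $\ell_{\sigma_T}(x_T+z)\to\mathcal L(s)$. By boundedness, both limits hold in $L^1_{\rm loc}$ along the subsequence of Step 4.

Dominated convergence now yields

$$\frac{\Lambda_{cT}(b)}T=\int_0^c\!\!\int_0^1\alpha bF'_{Tz+z'}(b)\,dz'\,dz+O(1/T)\ \longrightarrow\ \mathcal I_c(b):=\int_0^c\frac{dz}{V(b,s(B(z)))}.$$

The functions on the left are uniformly Lipschitz in $b\in(0,\beta]$. By the definition of $b_T$, we obtain $\mathcal I_c(B(c))\le1$, with equality when $B(c)<\beta$.

Let $c_1=\sup\{c:B(c)=\beta\}$. For $c\le c_1$, we have $\mathcal I_c(\beta)=c/c_*$, so $c_1\le c_*$. Letting $c\downarrow c_1$ in the equality gives $c_1=c_*$. Thus $B$ satisfies (16). The integrand is positive, so $B$ cannot take the same value twice on $[c_*,\infty)$. If $B$ had a positive limit, the integrand would be bounded away from zero, contradicting (16) for large $c$.

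*Step 6: uniqueness.* By the implicit function theorem, $\Theta(b,b'):=1/V(b,s(b'))$ is continuously differentiable. By (18), it is a power series in $b$ with nonnegative coefficients and no constant term. Hence $\partial_b\Theta\ge\Theta/b>0$.

Let $B_1$ and $B_2$ be two solutions. On a bounded interval they take values in a compact subset of $(0,\beta]$. Subtracting their equations gives

$$|B_1(c)-B_2(c)|\le C\int_0^c|B_1(z)-B_2(z)|\,dz$$

for $c\ge c_*$ in that interval. The inequality is trivial for $c\le c_*$. By Gronwall's inequality, $B_1=B_2$. This proves (a). All subsequential limits in Step 4 therefore coincide, which proves (b). ∎

## 6. Applications

In this section, we specialize the theorems to two families of returns.

### 6.1. Lognormal Returns

Take $\theta=-1$, the utility function in the experiments of Stachurski, Yang, and Yang (2024). Let returns and income be lognormal, with $\beta\,\mathbb E\eta^{-1}<1$. After taking logarithms, (2) is a quadratic equation with one root of each sign. Theorem 3.2 applies to every point mass and to every lognormal $\rho$. Thus full support of $\rho$ does not remove the loss.

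With lognormal returns, no income and $0<\theta<1$, Theorems 3.2 and 4.2 both apply. Let $X_0$ have density proportional to $\min\{e^{-\zeta x},e^{\zeta'x}\}$, with $\zeta>\theta$ and $0<\zeta'<\kappa'$. For every sufficiently small $\varepsilon>0$ and all large $T$,

$$\sup_{\Sigma(\varepsilon)}m_T=\sup_\Sigma m_T\ \text{ if }\zeta<\kappa,\qquad\sup_{\Sigma(\varepsilon)}m_T<\sup_\Sigma m_T\ \text{ if }\zeta>\kappa .$$

### 6.2. Double Pareto Returns

Let $\theta=1/2$, $\beta=0.96$, $y=0$ and $g(z)=5e^{-10|z|}$. Then $s_*\approx0.926$, $\kappa\approx6.43$ and $c_*\approx0.143$. Asymptotically, each additional rollout period extends the region of optimality by $0.143$ in log wealth. Far beyond the front, the limiting loss approaches $1-\sqrt{1-s_*}\approx0.73$.

The front cannot be located from the usual truncation bound. That bound gives $\ell_\sigma(0)\le s_*^T$ for an exact maximizer. But by optional stopping, every policy equal to $s_*$ on $(-\infty,x]$ satisfies

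$$\ell_\sigma(0)\le\mathbb E\big[\beta^{\tau_x}e^{\theta X_{\tau_x}}\big]\le e^{-(\kappa-\theta)x}.$$

The truncation bound therefore says nothing about the policy beyond $c_0T$, where $c_0=\log(1/s_*)/(\kappa-\theta)$. In this example $c_0\approx0.013$, about one eleventh of the true speed.

## 7. Extensions and Future Work

Our results concern the expected criterion with a fixed horizon and zero terminal value, on an unbounded state space and without a restriction to a fixed network architecture. They are consistent with the accurate solutions that Stachurski, Yang, and Yang (2024) report on a bounded wealth range. They do not apply to methods that bootstrap a terminal value, as proposed by Pardo et al. (2018), or that use an unbiased random horizon.

Two cases remain open. The first is the critical tail $\zeta=\kappa$ in Section 6.1. The second is the limiting policy for general returns. Assumption (15) provides the exact factorization (17), but equation (16) makes sense without it. We conjecture that the same equation describes the limit under lognormal returns and light-tailed income.
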